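\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Can Braking Alone Create Resonance? Blind Frequencies and Small-Damping Power Limits for Harmonically Forced Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One well-timed impulsive brake increases the energy harvested from a harmonically forced linear oscillator at every frequency except resonance. We ask at which frequencies such gains can compound into a resonance. For an undamped oscillator with ideal brakes and no displacement limit, the answer is every frequency except $3,5,7,\dots$ times the natural frequency. At these blind frequencies, a mass starting from equilibrium never exceeds its static deflection, and a full stop at each zero crossing of the force maximizes the average power over all braking schedules. For every fixed frequency, we then determine the fraction of the impedance-matching power limit that braking can attain as the damping tends to zero. It is the maximum of an explicit expression over one integer, and it is the same whether the damper is a harvester or a parasitic loss. The upper bounds also cover latching and arbitrary nonnegative time-varying damping. Just above resonance the fraction is close to one, whereas the cycle that latches after every swing attains about one third.
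\end{abstract}

\section{Introduction}

A force of amplitude $F_0$ acting on an oscillator with loss coefficient $c$ can deliver an average power of at most $F_0^2/(8c)$ to a load. This limit is a standard benchmark for vibration harvesters and wave energy converters \cite{stephen,falnes,hosseinloo}, and related limits are known under displacement constraints \cite{hosseinloo,tiwari}. Away from resonance, the impedance-matched load that attains it must return energy to the mass during part of each cycle.

Semi-active loads only remove energy. They have been designed by optimizing periodic damping coefficients \cite{dimonaco,giorgi}, by optimal control \cite{kasturi,caruso}, and by latching, in which the mass is held and later released \cite{budal,nolan}. In particular, Babarit, Duclos and Cl\'ement \cite{babarit} studied a latched oscillator semi-analytically and found that its motion can be magnified at any excitation frequency. Hosseinloo and Turitsyn \cite{hosseinloo} formulated the power limit for a controller that acts only as a brake and proposed to study it numerically. These works give particular strategies, necessary conditions or numerical optima. We are not aware of a sharp bound above resonance that covers all semi-active strategies.

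Our starting point is the analysis of a single regenerative impulsive brake by Kant \cite{kant}. Its infinite-horizon gain is linear in the braking strength, is largest for a full stop at a zero crossing of the force, and is then positive at every frequency other than the natural one. Repeated braking is left there for future work. We ask whether the gains compound, so that brakes alone make a detuned oscillator resonate. They do, except at a sequence of frequencies of which the single-event formula gives no sign (Theorem~\ref{thm:blind}). At those frequencies, and without damping, repeating the zero-crossing stop of \cite{kant} is globally optimal (Theorem~\ref{thm:exact}). At every fixed frequency, we obtain the sharp small-damping replacement for $F_0^2/(8c)$ (Theorem~\ref{thm:eta}). The strategies used in our lower bounds are variants of latching and of the rule in \cite{kant}. The main contribution is the matching upper bounds, which use storage functions in the sense of Willems \cite{willems}.

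Section~II states the problem. Section~III reduces it to full stops and identifies the forces that can be made resonant. Section~IV proves the power limits, Section~V evaluates them, and Section~VI concludes.

\section{Problem Formulation}

Consider $m\ddot x+c\dot x+kx=F_0\sin(\omega t)$ with $\omega_n=\sqrt{k/m}$. We measure time in units of $1/\omega_n$, displacement in $F_0/k$, damping in $m\omega_n$, and power in $F_0^2/(m\omega_n)$. Then $\omega>0$ is the frequency ratio and
\begin{equation}
\ddot x+c\dot x+x=f(t),\qquad f(t)=\sin(\omega t),\qquad x(0)=\dot x(0)=0
\label{eq:plant}
\end{equation}
with $c\ge0$. A \emph{schedule} consists of times $0<t_1<t_2<\cdots$, finitely many in each bounded interval, and ratios $\alpha_j\in[0,1]$. At $t_j$ the position is continuous and
\begin{equation}
\dot x(t_j^+)=\alpha_j\dot x(t_j^-).
\label{eq:reset}
\end{equation}
A brake with $\alpha_j=0$ is a \emph{full stop}. A \emph{flight} is an unbraked motion that starts from rest and ends with a full stop. Its velocity may change sign any number of times.

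For an interval $I=(t',t'']$, let $W_b(I)$ be the kinetic energy removed by the brakes in $I$. With $E=(x^2+\dot x^2)/2$ taken right-continuous, the work of the force satisfies
\begin{equation}
J(I)\triangleq\int_I f\dot x\dd t=E(t'')-E(t')+c\int_I\dot x^2\dd t+W_b(I).
\label{eq:balance}
\end{equation}
We write $J(T)$ and $W_b(T)$ when $I=(0,T]$. Taking suprema over all schedules, define
\begin{equation}
P(\omega,c)\triangleq\sup\limsup_{T\to\infty}\frac1T\Big[W_b(T)+c\int_0^T\dot x^2\dd t\Big],\qquad
P_b(\omega,c)\triangleq\sup\limsup_{T\to\infty}\frac{W_b(T)}T.
\end{equation}
In $P$ the damper is a harvester, as in \cite{kant}. In $P_b$ it is a parasitic loss. By \eqref{eq:balance}, the harvested energy is at most $J(T)$ in both cases, and
\begin{equation}
J(T)\le\int_0^T(2f\dot x-c\dot x^2)\dd t-W_b(T),\qquad
2W_b(T)\le\int_0^T(2f\dot x-2c\dot x^2)\dd t.
\label{eq:quadratic}
\end{equation}
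Maximizing the integrands over $\dot x$ gives the impedance-matching limits
\begin{equation}
P\le1/(2c),\qquad P_b\le1/(8c).
\label{eq:classical}
\end{equation}

\noindent\textbf{Problem Statement:} Find the frequencies at which braking can make the undamped response grow without bound, the optimal power where it cannot, and the fraction of \eqref{eq:classical} that braking attains as $c\to0$.

\section{Braking-Induced Resonance}

\subsection{Reduction to Full Stops}

In this section $f$ may be any bounded continuous force. The linearity in the braking strength found in \cite{kant} has a simple explanation: a partial brake is the average of a full stop and no brake. The same idea underlies Drude's model of friction by random collisions.

\begin{lemma}\label{lem:random}
Select finitely many brakes of a schedule. Independently, replace each by a full stop with probability $1-\alpha_j$ and delete it otherwise. The resulting random motion $\tilde x$ satisfies $\EE\tilde x=x$ and $\EE\dot{\tilde x}=\dot x$ at all times.
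\end{lemma}

\begin{proof}
Between brakes, $\EE\tilde x$ solves \eqref{eq:plant} by linearity. The random ratio at $t_j$ has mean $\alpha_j$ and is independent of $\dot{\tilde x}(t_j^-)$. Hence $\EE\tilde x$ also satisfies \eqref{eq:reset}.
\end{proof}

Consequently, an upper bound on $|x|$, $|\dot x|$ or $J(T)$ that holds for all schedules of full stops holds for all schedules.

Schedules also approximate the usual semi-active devices. A \emph{hold} is a full stop after which the mass is kept fixed for a prescribed time. A \emph{variable damper} adds a force $-b(t)\dot x$, where $b\ge0$ is locally integrable. The energy it removes is counted in $W_b$.

\begin{lemma}\label{lem:approx}
On a bounded interval, the state $(x,\dot x)$ produced by a variable damper and finitely many holds and brakes is a uniform limit of states produced by schedules. The convergence is uniform over bounded sets of initial states.
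\end{lemma}

\begin{proof}
Replace a hold by full stops a time $\Delta$ apart. The speed in each flight is $O((1+|x|)\Delta)$, so the speed and the total displacement during the hold are $O(\Delta)$. For the damper, let $\mu=\int b\dd t$ and $w=e^{\mu}\dot x$. Then $\dot x=e^{-\mu}w$ and $\dot w=e^{\mu}(f-x)-cw$. Replacing $\mu$ by a nondecreasing step function turns these equations into those of a schedule. Such step functions approximate $\mu$ uniformly, and Gronwall's inequality completes the proof.
\end{proof}

All upper bounds below come from finite-horizon inequalities whose constants do not depend on the schedule. By Lemma~\ref{lem:approx} and \eqref{eq:balance}, they extend to holds and variable dampers. Conversely, consider a periodic strategy using these devices whose affine period map has spectral radius below one. Its periodic approximations by schedules have the same property, and their periodic orbits and average powers converge. Such strategies therefore give lower bounds on $P$ and $P_b$.

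\subsection{Blind Frequencies}

We call the frequencies $3,5,7,\dots$ \emph{blind}.

\begin{theorem}\label{thm:blind}
In \eqref{eq:plant}, let $f$ be any continuous periodic force with zero mean and $\max|f|=1$.
\begin{enumerate}
\item[(a)] If every frequency present in $f$ is blind, then $|x(t)|\le1$ for all $t\ge0$, all $c\ge0$ and all schedules.
\item[(b)] Otherwise, for $c=0$, some schedule gives $\limsup_{t\to\infty}|x(t)|/t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma(t)=\int_0^\pi f(t+s)\sin s\dd s$. Passing from $f$ to $\Gamma$ multiplies the Fourier coefficient at frequency $\nu$ by $(1+e^{i\pi\nu})/(1-\nu^2)$, read as $\pm i\pi/2$ at $\nu=\pm1$. Hence $\Gamma\equiv0$ exactly in case (a). For $c=0$, a flight that starts from $x_0$ at time $t$ is
\begin{equation}
x(t+s)=x_0\cos s+\int_0^s f(t+s-u)\sin u\dd u.
\label{eq:flight}
\end{equation}

In case (a), the integrand has zero integral between consecutive multiples of $\pi$. The lower limit may thus be moved to the multiple of $\pi$ nearest to $s$, which gives
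\[
|x(t+s)|\le|x_0||\cos s|+1-|\cos s|.
\]
By induction, $|x|\le1$ under full stops. Lemma~\ref{lem:random} extends this to all schedules, and Lemma~\ref{lem:approx} with constant $b$ extends it to $c>0$.

In case (b), $\Gamma$ has zero mean and is not identically zero, so $d=\max\Gamma-\min\Gamma>0$. By \eqref{eq:flight}, a flight of duration $\pi$ maps $x_0$ to $-x_0+\Gamma(t)$. Start such flights alternately at minima and maxima of $\Gamma$, and hold the mass in between. Each pair takes a bounded time and increases $x$ by $d$. Now replace each hold by full stops so dense that the mass moves less than $d/4$. Each pair still gains at least $d/2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:blind} is consistent with \cite{babarit}. At a blind frequency the undamped steady amplitude is $1/(\omega^2-1)$, so there is room to magnify it. The magnification cannot, however, carry the mass past the static deflection $F_0/k$.
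\end{remark}

\section{Optimal Harvested Power}

From now on $f=\sin(\omega t)$. For $\omega\ne1$, let $X\triangleq1/|\omega^2-1|$.

\subsection{Exact Optimum at Blind Frequencies}

Let $\omega$ be blind and $c=0$. Consider a flight on $[\bar t-h,\bar t+h]$ from $x_0$ to $x_1$, with velocity $v_1$ just before the stop, and suppose that $h\notin\frac\pi2\mathbb Z$. Multiplying \eqref{eq:plant} by $\cos s$ and by $\sin s$ and integrating by parts gives
\begin{equation}
\begin{aligned}
p_c&\triangleq\frac1{\cos h}\int_{-h}^h f(\bar t+s)\cos s\dd s=v_1+(x_1+x_0)\tan h,\\
p_s&\triangleq\frac1{\sin h}\int_{-h}^h f(\bar t+s)\sin s\dd s=v_1-(x_1-x_0)\cot h.
\end{aligned}
\label{eq:pcps}
\end{equation}
Thus $x_1^2-x_0^2=(p_c-v_1)(v_1-p_s)$. The work during the flight is $J=(v_1^2+x_1^2-x_0^2)/2$, and therefore
\begin{equation}
J+\tfrac12(x_1^2-x_0^2)=\tfrac12(p_c^2+p_s^2)-\tfrac12(v_1-p_c-p_s)^2\le\tfrac12(p_c^2+p_s^2).
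\label{eq:square}
\end{equation}
The last expression does not depend on the state. With $\theta=\omega\bar t$ and $y=\omega h$, the integrals in \eqref{eq:pcps} evaluate to
\begin{equation}
p_c=2X\omega A\sin\theta,\qquad p_s=2X\omega B\cos\theta,
\label{eq:pAB}
\end{equation}
where
\[
A\triangleq\sin y-\frac{\tan h}{\omega}\cos y,\qquad B\triangleq\frac{\cot h}{\omega}\sin y-\cos y.
\]

\begin{lemma}\label{lem:trig}
Let $\omega$ be blind and $\beta\triangleq\frac1\pi-\frac1\omega\tan\frac{\pi}{2\omega}$. Then $0<\beta<1/\pi$, and for all $h>0$ outside $\frac\pi2\mathbb Z$,
\begin{equation}
A^2\le\frac{2y}\pi+\beta\sin2y,\qquad B^2\le\frac{2y}\pi-\beta\sin2y.
\label{eq:trig}
\end{equation}
\end{lemma}

\begin{proof}
On $[0,\pi]$, the function $q(y)=\omega^{-1}\tan(y/\omega)$ is increasing and convex, and
\begin{equation}
q'(y)\le\tfrac19\sec^2(y/3).
\label{eq:qprime}
\end{equation}
Hence $0<q_0\triangleq q(\pi/2)\le1/\sqrt{27}<1/\pi$, which gives the range of $\beta$.

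\emph{Both inequalities for $y\ge\pi$.} The right sides are nondecreasing and equal $2$ at $y=\pi$. It suffices to show that $A^2,B^2\le2$ everywhere. View them as functions of $h$. Since $\omega$ is odd, $B^2$ is even and $\pi$-periodic, and $A^2(h)=B^2(\pi/2-h)$. We therefore need only consider $B$ for $0<h<\pi/2$, where $0<\omega^{-1}\cot h<1/y$. If $y\ge1$, the Cauchy--Schwarz inequality gives $B^2\le1+y^{-2}\le2$. If $y<1$, then $B$ is a difference of two numbers in $[0,1]$.

\emph{The second inequality for $y\le\pi$.} Here $B\ge0$, because it is a positive multiple of $\int_0^h\sin s\sin(\omega s)\dd s$. Also $B\le y^{-1}\sin y-\cos y=y^{-1}\int_0^yu\sin u\dd u$. By Cauchy--Schwarz,
\[
B^2\le\frac y{12}(2y-\sin2y).
\]
Since $\pi^2<12$, this is at most both $(2y-\sin2y)/\pi$ and $2y/\pi$. The required bound is a convex combination of these two.

\emph{The first inequality for $y\le\pi$.} If $y\le\pi/4$, then $0\le A\le\sin y$, and $\sin^2y\le2y/\pi$ by convexity. Otherwise put $s=y-\pi/2$. The right side minus the left side equals
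\begin{equation}
\frac{2s-\sin2s}{\pi}+(1-q^2)\sin^2s-(q-q_0)\sin2s.
\label{eq:gap}
\end{equation}
This vanishes at $s=0$. Note that $0\le s\sin2s\le2\sin^2s$ for $|s|\le\pi/2$.

For $0<s\le\pi/2$, convexity and \eqref{eq:qprime} give $q^2\le1/3$ and
\[
0\le\frac{q-q_0}{s}\le\frac{q(\pi)-q_0}{\pi/2}\le\frac4{3\sqrt3\,\pi}<\frac14.
\]
Thus \eqref{eq:gap} is at least $(1-\frac13-\frac12)\sin^2s\ge0$.

For $-\pi/4\le s<0$, we have $q^2\le1/27$ and $0\le(q-q_0)/s\le4/27$. Moreover, $|2s-\sin2s|\le|2\tan s-\sin2s|=2|\tan s|\sin^2s\le2\sin^2s$. Thus \eqref{eq:gap} is at least $(\frac23-\frac2\pi)\sin^2s\ge0$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\omega\in\{3,5,7,\dots\}$ and
\begin{equation}
P_0\triangleq\frac{2\omega^3}{\pi(\omega^2-1)^2}.
\end{equation}
For every $c\ge0$, every schedule and every $T>0$,
\begin{equation}
J(T)\le P_0T+X^2\omega^2/\pi.
\label{eq:finite}
\end{equation}
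In particular, $P(\omega,c)\le P_0$. For $c=0$ equality holds, and it is attained by a full stop at every zero crossing of the force.
\end{theorem}

\begin{proof}
First let $c=0$. For a flight on $[t',t'']$, equations \eqref{eq:square}--\eqref{eq:trig} give
\begin{align*}
J+\tfrac12(x_1^2-x_0^2)&\le2X^2\omega^2\Big(\frac{2y}\pi-\beta\cos2\theta\sin2y\Big)\\
&=P_0(t''-t')-\beta X^2\omega^2(\sin2\omega t''-\sin2\omega t').
\end{align*}
By continuity this also holds for $h\in\frac\pi2\mathbb Z$. Given a schedule of full stops, add one at $T$, which does not change $J(T)$. Summing over the flights yields
\[
J(T)+\tfrac12x(T)^2\le P_0T-\beta X^2\omega^2\sin2\omega T,
\]
and hence \eqref{eq:finite}. Lemmas~\ref{lem:random} and~\ref{lem:approx} extend \eqref{eq:finite} to all schedules and all $c\ge0$.

Now take $c=0$ and stop at the times $j\pi/\omega$. By \eqref{eq:flight}, the numbers $(-1)^jx(j\pi/\omega)$ obey a fixed affine recursion with slope $-\cos(\pi/\omega)$, so they converge. In the limiting flight, $x_1=-x_0$, $y=\pi/2$ and $|\sin\theta|=1$. Equations \eqref{eq:pcps} and \eqref{eq:pAB} give $|v_1|=2X\omega$. The energy $2X^2\omega^2$ is therefore extracted once per time $\pi/\omega$, and the average power is $P_0$.
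\end{proof}

\subsection{Small-Damping Optimum at Every Frequency}

Let $\delta\triangleq\pi(\omega-1)$. For $n\ge1$, let $N_n$ be the least integer that is at least $n\omega$ and has the parity of $n$. Then
\[
N_n=n+2\left\lceil\frac{n(\omega-1)}2\right\rceil,
\]
and $\ell_n\triangleq\pi(N_n-n\omega)$ is the unique number in $[0,2\pi)$ with $\ell_n+n\delta\in2\pi\mathbb Z$. With $\sinc z=(\sin z)/z$, define
\begin{equation}
\eta_n\triangleq\frac{4\omega}{(1+\omega)^2}\,\frac n{N_n}\,\sinc^2\frac{n\delta}2,\qquad
\eta(\omega)\triangleq\max_{n\ge1}\eta_n.
\label{eq:eta}
\end{equation}
At $\omega=1$ every $\eta_n$ equals one. For $\omega\neq1$,
\begin{equation}
\eta_n=\frac{16\omega X^2\sin^2(\ell_n/2)}{\pi^2nN_n},
\label{eq:eta2}
\end{equation}
which tends to zero as $n\to\infty$. The maximum therefore exists, and it vanishes exactly at the blind frequencies.

In the next two lemmas, $\omega$ is neither $1$ nor blind, and $K$ denotes positive constants depending only on $\omega$. The undamped steady response is
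\[
\xi(t)\triangleq f(t)/(1-\omega^2)=-X\sin\psi(t),
\]
where $\psi(t)=\omega t$ if $\omega>1$ and $\psi(t)=\omega t+\pi$ if $\omega<1$. Since $f=\ddot\xi+\xi$, integration by parts gives
\begin{equation}
-\int_0^{n\pi}f(t+s)\sin s\dd s=(-1)^n\xi(t+n\pi)-\xi(t).
\label{eq:swing}
\end{equation}

A flight from a large displacement $x$ has velocity close to $-x\sin s$. In view of \eqref{eq:quadratic}, for $\gamma>0$ we set
\[
R(x,t,\tau)\triangleq\int_0^\tau\big[-2xf(t+s)\sin s-\gamma x^2\sin^2s\big]\dd s,\qquad\lambda\triangleq\frac{\eta}{2\gamma}.
\]
We first construct a storage function for idealized motions made of holds and of complete swings of duration $\pi$. As usual, it is a supremum over past paths \cite{willems}. The essential step is to show that no closed path can do better than the best one with a single hold.

\begin{lemma}\label{lem:storage}
For each $\gamma>0$ there is a function $V(x,t)$ such that, for all $x,x',t,t'$, all $\tau\ge0$ and all integers $n\ge1$,
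\begin{gather}
|V(x,t)|\le K|x|,\qquad|V(x',t')-V(x,t)|\le K|x'-x|+K|x||t'-t|,\label{eq:V1}\\
V(x,t+\tau)-V(x,t)\ge-\lambda\tau,\label{eq:V2}\\
V((-1)^nx,t+n\pi)-V(x,t)\ge R(x,t,n\pi)-\lambda n\pi.\label{eq:V3}
\end{gather}
\end{lemma}

\begin{proof}
A \emph{path} on the circle $\mathbb R/2\pi\mathbb Z$ is a finite sequence of jumps $\psi\mapsto\psi+\delta$ and forward slides along closed arcs. Jumps represent swings and arcs represent holds. Let $n$ be the number of jumps, $\ell$ the total length of the arcs, and $G$ the sum of the integrals of $\cos\psi$ over them. The \emph{score} of the path at amplitude $x$ is
\[
2XxG-\tfrac\pi2\gamma nx^2-\lambda(n\pi+\ell/\omega).
\]
Call a path \emph{simple} if its arcs are pairwise disjoint and each is shorter than $2\pi$. Among sets of length $\ell<2\pi$, the integral of a cosine is largest on the arc centered at its maximum. Every simple path, and every rotation of it, therefore satisfies
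\begin{equation}
|G|\le2\sin(\ell/2)\le2.
\label{eq:bathtub}
\end{equation}

\emph{Closed paths have nonpositive score.} A simple closed path with $n=0$ has $\ell=0$ and score zero. If $n\ge1$, then $\ell=\ell_n$ and $n\pi+\ell/\omega=\pi N_n/\omega$. The arithmetic-geometric mean inequality, \eqref{eq:eta2} and \eqref{eq:bathtub} give
\[
\tfrac\pi2\gamma nx^2+\frac{\lambda\pi N_n}{\omega}\ge\pi|x|\sqrt{\frac{\eta nN_n}{\omega}}\ge4X|x|\sin\frac{\ell_n}2\ge2XxG.
\]
For a general closed path, regarded cyclically, use induction on the number of arcs. Removing a full turn from an arc does not lower the score, so assume that there is none. If two arcs share a point, cut both at that point and join the first part of each to the second part of the other. This produces two closed paths, each with fewer arcs, whose scores add up to the original score. If no two arcs meet, the path is simple.

\emph{The supremum over paths.} Let $S(x,\psi)$ be the supremum of the scores of all paths ending at $\psi$, including the empty one. If two arcs of a path share a point, deleting the closed path between the two visits reduces the number of arcs and does not lower the score. Full turns may also be removed. Simple paths therefore suffice, and $0\le S\le4X|x|$.

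Rotating a path by $\pi$ changes the sign of $G$, so $S(-x,\psi)=S(x,\psi-\pi)$. The derivative of $G$ under rotation is the value of $G$ for another rotation of the same path. By \eqref{eq:bathtub}, $S$ is thus $4X|x|$-Lipschitz in $\psi$.

Next we show that $S(x',\psi)\ge S(x,\psi)-16X|x'-x|$. If $|x'|\ge2|x|$, this follows from $0\le S\le4X|x|$. Otherwise, take any simple path with nonnegative score at $x$. It satisfies $\frac\pi2\gamma n|x|\le4X$. Replacing $x$ by $x'$ changes its score by at most
\[
\big(4X+\tfrac\pi2\gamma n|x+x'|\big)|x'-x|\le16X|x'-x|.
\]

Finally, put $V(x,t)=S(x,\psi(t))+2x\xi(t)$. The preceding estimates give \eqref{eq:V1}. Appending an arc of length $\omega\tau$ to a path adds $-2x[\xi(t+\tau)-\xi(t)]-\lambda\tau$ to its score, which gives \eqref{eq:V2}. Appending $n$ jumps gives
\[
S((-1)^nx,\psi+n\pi\omega)=S(x,\psi+n\delta)\ge S(x,\psi)-\tfrac\pi2\gamma nx^2-\lambda n\pi.
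\]
Together with \eqref{eq:swing}, this is \eqref{eq:V3}.
\end{proof}

An actual flight may be stopped in mid-swing. The next lemma bounds the resulting error by the energy that the stop removes.

\begin{lemma}\label{lem:dissipation}
Let $0<c\le1$, $\gamma\in\{c,2c\}$ and $0<\varepsilon\le1$. If all brakes of a schedule that lie in an interval $I$ are full stops, then
\begin{equation}
\int_I(2f\dot x-\gamma\dot x^2)\dd t\le\Big(\frac\eta{2\gamma}+\frac K\varepsilon\Big)|I|+\varepsilon W_b(I)+\frac Kc.
\label{eq:dissipation}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a bound on the state.} A flight has the form $x(t+s)=x_0H(s)+r(s)$, where $H$ is the free response with $H(0)=1$ and $\dot H(0)=0$, and
\[
r(s)=-\int_0^s\dot H(u)f(t+s-u)\dd u.
\]
The function $r$ is a steady response of amplitude at most $X$ plus a free response of nonincreasing energy, so $|r|,|\dot r|\le K$. Up to the first zero of $H$ we have $\dot H\le0$, and hence $|r|\le1-H$. After that zero, $|H|\le e^{-\pi c/2}$. Every flight therefore preserves the bound $|x|\le\max\{1,K/(1-e^{-\pi c/2})\}$. Using $|\dot H|\le1$, Lemma~\ref{lem:random} and \eqref{eq:plant}, we obtain for every schedule
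\begin{equation}
|x|,|\dot x|\le K/c,\qquad|\ddot x+x|\le K\ \text{ between brakes}.
\label{eq:apriori}
\end{equation}

\emph{Step 2: reduction to short flights.} Between brakes,
\[
f\dot x=\frac{\mathrm d}{\mathrm dt}(\dot\xi\dot x+\xi x)-\dot\xi(\ddot x+x).
\]
The work on an unbraked interval of length $\tau$ is thus at most $K/c+K\tau$. This handles the parts of $I$ before its first stop and after its last one, or all of $I$ if it has no stop. For a flight on $[t,t+\tau]$ from $x_0$ to $x_1$ with final velocity $v_1$, we claim that
\begin{equation}
\int_t^{t+\tau}(2f\dot x-\gamma\dot x^2)\dd s-V(x_1,t+\tau)+V(x_0,t)\le\lambda\tau+K\sqrt\tau\,|v_1|+K\tau.
\label{eq:perflight}
\end{equation}
Since $K\sqrt\tau|v_1|\le\varepsilon v_1^2/2+K^2\tau/(2\varepsilon)$ and $|V|\le K/c$ along the motion, summing \eqref{eq:perflight} proves the lemma.

The left side of \eqref{eq:perflight} is at most $K/c+K\tau$, while $\lambda\ge\eta/(4c)$. The claim therefore holds for $\tau\ge\tau_0$, where $\tau_0$ depends only on $\omega$.

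\emph{Step 3: flights with $\tau\le\tau_0$.} By \eqref{eq:apriori} and variation of constants,
\begin{equation}
|x(t+s)-x_0\cos s|+|\dot x(t+s)+x_0\sin s|\le Ks.
\label{eq:nearfree}
\end{equation}
Since $\gamma|x_0|\le K$, the left side of \eqref{eq:perflight} is at most $D(\tau)+K\tau$, where
\[
D(\tau)\triangleq R(x_0,t,\tau)-V(x_0\cos\tau,t+\tau)+V(x_0,t).
\]
Write $\tau=n\pi+\sigma$ with $n\ge0$ an integer and $|\sigma|\le\pi/2$. By \eqref{eq:nearfree},
\begin{equation}
|x_0\sigma|\le\tfrac\pi2|x_0\sin\tau|\le K(|v_1|+\tau).
\label{eq:offset}
\end{equation}

If $n=0$, then $R\le|x_0|\tau^2$ and $|x_0\cos\tau-x_0|\le|x_0|\tau^2$. By \eqref{eq:V1} and \eqref{eq:V2}, $D(\tau)\le\lambda\tau+K|x_0|\tau^2$. Since $\sigma=\tau$, \eqref{eq:offset} gives \eqref{eq:perflight}.

Let $n\ge1$. By \eqref{eq:V1} and $\gamma|x_0|\le K$, the function $D$ is $K_1|x_0|$-Lipschitz, with $K_1$ depending only on $\omega$. Also $D(0)=0$, and $D(n\pi)\le\lambda n\pi$ by \eqref{eq:V3}. If $K_1|x_0|\le\lambda$, then $D(\tau)\le\lambda\tau$. Otherwise,
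\[
D(\tau)\le\lambda n\pi+K_1|x_0\sigma|\le\lambda\tau+2K_1|x_0\sigma|.
\]
Since $\tau\ge\pi/2$, \eqref{eq:offset} again gives \eqref{eq:perflight}.
\end{proof}

\begin{theorem}\label{thm:eta}
For each fixed $\omega>0$, as $c\to0^+$,
\begin{equation}
P(\omega,c)=\frac{\eta(\omega)}{2c}+O(1),\qquad P_b(\omega,c)=\frac{\eta(\omega)}{8c}+O(c^{-1/2}),
\label{eq:main}
\end{equation}
where $\eta$ is given by \eqref{eq:eta} and the implied constants depend on $\omega$. Moreover, $P(\omega,0)$ is finite if and only if $\omega\in\{3,5,7,\dots\}$.
\end{theorem}

\begin{proof}
At blind frequencies everything follows from Theorem~\ref{thm:exact}. At $\omega=1$, constant dampers $b=0$ and $b=c$ attain the two limits in \eqref{eq:classical}, and for $c=0$ a constant damper harvests $1/(2b)$, which is unbounded. Let $\omega$ be any other frequency.

\emph{Upper bound on $P$.} For a schedule of full stops, apply Lemma~\ref{lem:dissipation} on $(0,T]$ with $\gamma=c$ and $\varepsilon=1$. By \eqref{eq:quadratic},
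\[
J(T)\le\Big(\frac\eta{2c}+K\Big)T+\frac Kc.
\]
Lemma~\ref{lem:random} extends this to all schedules.

\emph{Upper bound on $P_b$.} This objective is not linear in the motion, so we randomize one window at a time. Take any schedule and a window $I=(t',t'+L]$, and randomize the brakes in $I$ as in Lemma~\ref{lem:random}. The mean work is unchanged. Comparing the balances \eqref{eq:balance} of the two motions gives, for $t\in I$,
\[
\tfrac12\Var\tilde x(t)+\tfrac12\Var\dot{\tilde x}(t)+c\int_{t'}^t\Var\dot{\tilde x}\dd s+\EE\tilde W_b((t',t])=W_b((t',t]).
\]
Hence $\Var\dot{\tilde x}\le2W_b(I)$ on $I$, and $\EE\tilde W_b(I)\le W_b(I)$. Apply Lemma~\ref{lem:dissipation} to $\tilde x$ with $\gamma=2c$ and take expectations:
\[
\int_I(2f\dot x-2c\dot x^2)\dd t\le\Big(\frac\eta{4c}+\frac K\varepsilon\Big)L+(\varepsilon+4cL)W_b(I)+\frac Kc.
\]
Choose $\varepsilon=\sqrt c$ and $L=1/\sqrt c$, and sum over consecutive windows. For $T$ a multiple of $L$, \eqref{eq:quadratic} yields
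\[
(2-5\sqrt c)\,W_b(T)\le\Big(\frac\eta{4c}+\frac K{\sqrt c}\Big)T.
\]
Since $W_b(T)$ is nondecreasing, the bound on $P_b$ follows.

\emph{Lower bounds.} Let $\mathcal C_n$ be the cycle consisting of a flight of duration $n\pi$ and a hold of duration $\ell_n/\omega$. Its length is $\Theta=\pi N_n/\omega$, and $f(t+\Theta)=(-1)^nf(t)$. Repeat it from a time $t_0$ with $\psi(t_0)\equiv\ell_n/2\pmod{2\pi}$. At $t_0$, the expression \eqref{eq:swing} equals $g\triangleq2X\sin(\ell_n/2)$. The amplitudes $a_j=(-1)^{nj}x(t_0+j\Theta)$ obey the fixed recursion $a_{j+1}=(-1)^n[H(n\pi)a_j+r(n\pi)]$, in which
\[
(-1)^nH(n\pi)=1-\frac{n\pi c}2+O(c^2),\qquad(-1)^nr(n\pi)=g+O(c).
\]
For small $c$ this is a contraction with fixed point $a=2g/(n\pi c)+O(1)$. In the flight from $a$ we have $\dot x=-a\sin s+O(1)$, so the work per cycle is $ag+O(1)$. By \eqref{eq:eta2}, the average power is
\begin{equation}
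\frac{2g^2}{n\pi c\,\Theta}+O(1)=\frac{\eta_n}{2c}+O(1).
\label{eq:cycle}
\end{equation}
A maximizing $n$ gives the lower bound on $P$, by the discussion after Lemma~\ref{lem:approx}.

Finally, run the same cycle with an added constant damper $b$. The total power is $\eta/(2(c+b))+O(1)$, and at least the fraction $b/(c+b)$ of it is counted in $W_b$. Taking $b=c$ gives the lower bound on $P_b$. Taking $c=0$ and $b\to0$ gives $P(\omega,0)=\infty$.
\end{proof}

\begin{remark}
In physical units, the largest power that a semi-active load can extract is $(\eta(\omega/\omega_n)+o(1))F_0^2/(8c)$ as the loss coefficient tends to zero. The upper bound allows aperiodic strategies and complete knowledge of the future force.
\end{remark}

\section{Results}

\subsection{The Attainable Fraction above Resonance}

Table~\ref{tab} evaluates \eqref{eq:eta}. By \eqref{eq:cycle}, its last row is the fraction attained by $\mathcal C_1$, which holds the mass after every swing, as in conventional periodic latching.

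\begin{table}[h]
\centering
\caption{Fraction of the impedance-matching limit attainable as $c\to0$}
\label{tab}
\begin{tabular}{l|cccccccc}
$\omega/\omega_n$&1.05&1.1&1.2&1.5&2&2.5&3&4\\\hline
maximizing $n$&7&4&3&1&1&1&--&1\\
$\eta$&0.702&0.582&0.438&0.259&0.120&0.025&0&0.006\\
$\eta_1$&0.332&0.330&0.320&0.259&0.120&0.025&0&0.006
\end{tabular}
\end{table}

Just above resonance, a hold that restores the phase lasts almost a whole forcing period. It is then better to let the phase drift over many swings before holding. Indeed, $N_n=n+2$ whenever $0<n\delta\le2\pi$, so $\eta_1\to1/3$ as $\omega\to1^+$. The choice $n=\lceil\delta^{-2/3}\rceil$ shows that $\eta\to1$. By \eqref{eq:eta}, a maximizer must therefore satisfy $n\to\infty$ and $n\delta\to0$. In that range,
\[
1-\eta_n=(1+o(1))\Big(\frac2n+\frac{n^2\delta^2}{12}\Big).
\]
Minimizing gives $n\sim(12/\delta^2)^{1/3}$ and
\begin{equation}
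1-\eta(\omega)\sim\Big(\frac{3\pi(\omega-1)}2\Big)^{2/3},\qquad\omega\to1^+.
\end{equation}
Here $c\to0$ is taken before $\omega\to1^+$.

\subsection{The Zero-Crossing Rule at Blind Frequencies}

The best constant damper is $c=|\omega^2-1|/\omega$, and it harvests the power $X\omega/4$. By Theorem~\ref{thm:exact}, the largest factor by which semi-active control can improve on it at a blind frequency is
\[
\frac{P_0}{X\omega/4}=\frac8\pi\,\frac{\omega^2}{\omega^2-1}.
\]
This equals $9/\pi$ at $\omega=3$ and decreases to $8/\pi$. The optimal rule needs only the sign of the force, and it is a mechanical counterpart of synchronous charge extraction in piezoelectric harvesters \cite{lefeuvre}. In steady operation each stop yields $2X^2\omega^2$, twice the small-damping limit of the single-event gain in \cite{kant}.

\section{Conclusion}

Ideal brakes can make an undamped linear oscillator resonate under a harmonic force unless the forcing frequency is $3,5,7,\dots$ times the natural frequency. At those frequencies the motion from equilibrium stays within the static deflection, and stopping at each zero crossing of the force is globally optimal. At any fixed frequency, the best semi-active strategy attains the fraction \eqref{eq:eta} of the impedance-matching limit as the damping tends to zero.

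We have not determined the exact optimum above resonance at a fixed positive damping. The error terms in \eqref{eq:main} are also not claimed to be uniform in frequency, so the transitions near resonance and near the blind frequencies remain open. Displacement limits, bounded braking forces and structures with several modes are further natural extensions.

\begin{thebibliography}{99}
\bibitem{stephen} N.~G. Stephen, ``On energy harvesting from ambient vibration,'' \emph{J. Sound Vib.}, vol.~293, pp.~409--425, 2006.
\bibitem{falnes} J.~Falnes, \emph{Ocean Waves and Oscillating Systems}. Cambridge Univ. Press, 2002.
\bibitem{hosseinloo} A.~Haji Hosseinloo and K.~Turitsyn, ``Fundamental limits to nonlinear energy harvesting,'' arXiv:1410.1429, 2014.
\bibitem{tiwari} S.~Tiwari, C.~P. Vyasarayani, and A.~Chatterjee, ``Performance limit for base-excited energy harvesting, and comparison with experiments,'' arXiv:2005.07447, 2020.
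\bibitem{dimonaco} F.~Di Monaco, M.~Ghandchi Tehrani, S.~J. Elliott, E.~Bonisoli, and S.~Tornincasa, ``Energy harvesting using semi-active control,'' \emph{J. Sound Vib.}, vol.~332, 2013.
\bibitem{giorgi} G.~Giorgi and N.~Faedo, ``Performance enhancement of a vibration energy harvester via harmonic time-varying damping: A pseudospectral-based approach,'' \emph{Mech. Syst. Signal Process.}, vol.~165, 108331, 2022.
\bibitem{kasturi} P.~S. Kasturi and P.~E. Dupont, ``Periodic optimal control of dampers,'' in \emph{Proc. ASME Design Engineering Technical Conf.}, 1997.
\bibitem{caruso} G.~Caruso, S.~Galeani, and L.~Menini, ``Semi-active damping and energy harvesting using an electromagnetic transducer,'' \emph{J. Vib. Control}, vol.~24, 2018.
\bibitem{budal} K.~Budal and J.~Falnes, ``Interacting point absorbers with controlled motion,'' in \emph{Power from Sea Waves}. Academic Press, 1980.
\bibitem{nolan} G.~A. Nolan, J.~V. Ringwood, W.~E. Leithead, and S.~Butler, ``Optimal damping profiles for a heaving buoy wave energy converter,'' in \emph{Proc. Int. Offshore and Polar Engineering Conf.}, 2005.
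\bibitem{babarit} A.~Babarit, G.~Duclos, and A.~H. Cl\'ement, ``Comparison of latching control strategies for a heaving wave energy device in random sea,'' \emph{Appl. Ocean Res.}, vol.~26, pp.~227--238, 2004.
\bibitem{kant} N.~Kant, ``Enhancing energy harvesting in harmonically forced oscillators via regenerative impulsive braking,'' arXiv:2610.08488, 2026.
\bibitem{willems} J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, pp.~321--351, 1972.
\bibitem{lefeuvre} E.~Lefeuvre, A.~Badel, C.~Richard, and D.~Guyomar, ``Piezoelectric energy harvesting device optimization by synchronous electric charge extraction,'' \emph{J. Intell. Mater. Syst. Struct.}, vol.~16, 2005.
\end{thebibliography}

\end{document}
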